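# How Many Constraints Does It Take to Be Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of demographic parity places one linear constraint on the weights of a classifier, and very unfair classifiers can satisfy it. We ask how many linear constraints are needed before every classifier that satisfies them is fair. With $d$ features, $q$ groups and a small tolerance $\tau$, the worst-case answer for large $d$ is $d-\Theta(\tau^2d/q)$. Every continuous distribution admits a subspace of dimension $c\tau^2d/q$ that contains only $\tau$-fair classifiers. For some Gaussian mixtures, no symmetric convex constraint does better by more than a constant factor. As a consequence, we determine the sharp order of the halfspace depth of flats of growing codimension.

## 1. Introduction

A fairness constraint is most useful when nothing has to be checked after training. Suppose that an auditor hands a bank a list of conditions on the weights of its scoring rule. The bank then picks its own loss, regularizer and optimizer. The auditor would like all groups to be accepted at nearly the same rate, whatever these choices are.

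The popular relaxations do not have this property. The constraints of Zafar et al. (2017) and Donini et al. (2018) equalize the mean scores of the groups. Lohaus et al. (2020) showed that the acceptance rates can still be far apart. Their remedy, SearchFair, produces a single fair classifier. They also observe that the guarantee of Donini et al. would become useful if it held for a whole function class at once.

**Motivation: one constraint is too few.** For a linear model with $d$ weights, the linear relaxation keeps a hyperplane, which is too much. Imposing $d$ constraints keeps only the zero classifier, which is fair. We want to locate the transition. It is not obvious that more than a handful of dimensions can be kept, since a sum of fair scores need not be fair.

**Contributions.** We show that the number of dimensions that can be kept is $\Theta(\tau^2d/q)$ in the worst case, with no logarithmic gap. For fixed $\tau$ and $q$, a constant fraction of the model always survives, without any assumption on moments, margins or smoothness. The fraction is quadratic in the tolerance and inversely proportional to the number of groups.

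## 2. Problem Setting

Let $\mathcal X$ be a feature space and let the sensitive attribute $s$ take $q\ge2$ values. Given $\phi:\mathcal X\to\mathbb R^d$, we consider the scores $f_\alpha(x)=\langle\alpha,\phi(x)\rangle$. This covers affine classifiers. It also covers the similarity-based classifiers of Balcan et al. (2008) used by Lohaus et al., for which $\phi_i(x)=K(x,x_i')$.

Let $P_j$ be the law of $z=\phi(x)$ in group $j$. We call the distributions *regular* if they give mass zero to every hyperplane through the origin. This is the analogue of the null-set condition in the continuity theorem of Lohaus et al.

**Demographic Parity.** The unfairness of $\alpha$ is

$$\mathrm{DDP}(\alpha)=\max_jP_j(\langle\alpha,z\rangle>0)-\min_jP_j(\langle\alpha,z\rangle>0),$$

and $\alpha$ is $\tau$-fair if $\mathrm{DDP}(\alpha)\le\tau$. For two groups this is the usual absolute difference of demographic parity. Our results apply to equality of opportunity after conditioning each $P_j$ on a positive label.

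**Sound relaxations.** By a *relaxation* we mean a nonempty convex set $\mathcal C\subseteq\mathbb R^d$ with $\mathcal C=-\mathcal C$. It may depend on the distributions in any way. Examples are the linear relaxation and the hinge constraints of Wu et al. (2019) with equal thresholds. A relaxation is *$\tau$-sound* if all its elements are $\tau$-fair.

The span of $\mathcal C$ is $\bigcup_{t>0}t\mathcal C$, and positive scaling does not change the DDP. Hence $\mathcal C$ is sound exactly when its span is, and it suffices to study subspaces.

**Definition 1 (Fair dimension).** *The $\tau$-fair dimension of $P_1,\dots,P_q$ is the largest dimension of a $\tau$-sound subspace. Its minimum over all regular distributions is denoted by $k^*(d,q,\tau)$.*

The number of linear constraints needed in the worst case is $d-k^*(d,q,\tau)$.

## 3. When Every Large Relaxation Fails

### 3.1. Existing Guarantees

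**Guarantees on scores.** Olfat and Aswani (2019) ask for projections after which a whole family of classifiers is fair, and pursue this goal by matching moments. Belrose et al. (2023) equalize the group means of all linear scores. Shkabrii et al. (2026) bound the gap between mean logits on a learned subspace. Control of these moments does not control the acceptance rates.

**Guarantees on one classifier.** Bendekgey and Sudderth (2021), Kim et al. (2022) and Yao et al. (2024) design surrogates that follow the indicator function more closely. Song et al. (2026) study the Fisher consistency of penalized surrogates. These works do not ask how large a convex set of fair classifiers can be.

**The intercept cannot be left free.** Lohaus et al. notice that the linear relaxation ignores the intercept. No number of further constraints on the slopes repairs this. Take the groups $\mathcal N(0,I)$ and $\mathcal N(0,t^4I)$. For every unit vector $w$, the score $\langle w,x\rangle+t$ has DDP equal to $\Phi(t)-\Phi(1/t)$, where $\Phi$ is the normal distribution function and $t\geq1$. This tends to $1/2$ as $t\to\infty$.

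### 3.2. A Limit on All Relaxations

Our first theorem holds for every relaxation, including those designed with full knowledge of the distributions.

**Theorem 1 (Large subspaces contain unfair classifiers).** *For every $\gamma\in(0,1)$ there are $c_\gamma\in(0,1)$ and $k_\gamma$ with the following property. Suppose that*

$$\max\{k_\gamma,(d/q)^\gamma\}\le k\le d/q.$$

*Then there are mixtures of spherical Gaussians $P_1,\dots,P_q$, with $P_q=\mathcal N(0,I_d)$, such that every $k$-dimensional subspace contains an $\alpha$ with*

$$\mathrm{DDP}(\alpha)>c_\gamma\sqrt{qk/d}.$$

All proofs are in the supplementary. The mixtures have $O(d)$ random centers in total. A subspace has about $kd$ real parameters, which can be tuned to these centers with unlimited precision. We must therefore show that a fixed subspace is fair with probability exponentially small in $kd$. We also cannot discretize the set of subspaces, since this would lose a logarithm.

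Replacing $z$ by $z/|z|$ changes no prediction, so the theorem also holds for bounded features. Some lower bound on $k$ is necessary: for $d\ge q$, the Borsuk–Ulam theorem gives a line of exactly fair classifiers.

## 4. A Relaxation with Guaranteed Fairness

We now construct a sound relaxation of matching size.

1. Find an invertible matrix $T$ such that $u=Tz/|Tz|$ satisfies $\mathbb E[uu^\top]=I/d$ when $z$ is drawn from $\frac1q\sum_jP_j$.
2. Draw a $k\times d$ standard Gaussian matrix $G$, and let $V$ be the row space of $GT$.

The matrix $T$ always exists, and goes back to Tyler (1987) and Forster (2002). Following it with a random projection is the scheme of Klartag (2010). What we add is an analysis with the optimal dependence on $k$ and $\tau$.

**Theorem 2 (Existence of a large fair subspace).** *There is an absolute constant $C$ such that, for all regular $P_1,\dots,P_q$ and all $1\le k\le d$, with probability at least $1/2$ the subspace $V$ has dimension $k$ and*

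$$\left|P_j(\langle\alpha,z\rangle>0)-\frac12\right|\le C\sqrt{\frac{q(k+\log q)}{d}}\qquad\text{for all } j\text{ and all }\alpha\in V\setminus\{0\}.$$

The key tool is the Brascamp–Lieb inequality. It shows that each projected group concentrates at least as well as a sample of $d/q$ independent Gaussian points, whatever the shape of the group.

**Using a sample.** The construction can be run on $O((d+\log q)/\tau^2)$ examples from each group. They are almost surely in general position, so Forster's theorem provides $T$. The analysis of the second step (Proposition 2) applies to empirical distributions as well. Uniform convergence for halfspaces then transfers the guarantee to the population at an extra cost of $\tau$.

## 5. The Fair Dimension and Deep Flats

Together, the two theorems answer our question.

**Corollary 1 (The worst-case fair dimension).** *There is an absolute $c>0$, and for each $\gamma\in(0,1)$ a constant $C_\gamma$, such that if $\tau\le c_\gamma/2$ and $\tau^2d/q\ge\max\{C_\gamma\log q,(d/q)^\gamma\}$, then*

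$$c\,\frac{\tau^2d}{q}\le k^*(d,q,\tau)\le c_\gamma^{-2}\,\frac{\tau^2d}{q}.$$

For fixed $q$ and fixed small $\tau$, the conditions hold with $\gamma=1/2$ once $d$ is large. Both constants are then absolute.

The result also has a geometric form. The *depth* of an affine flat is the infimum of the masses of the closed halfspaces that contain it. Bukh et al. (2010) conjectured that every distribution in $\mathbb R^d$ has a flat of codimension $k$ with depth at least $\frac12-\frac{k-1}{2(2d-k+1)}$, and proved this for $k=2$.

As Magazinov and Pór (2018) point out, depth close to $1/2$ follows from Klartag's theorem on nearly radial marginals. That theorem needs $d$ exponential in $k$. Blagojević et al. (2018) obtain a flat of depth slightly above $1/(k+1)$ for $q$ distributions when $d\ge3q+k-1$. They remark that Klartag's method gives a similar result when $d\gtrsim qk^p$ for some constant $p>2$.

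**Corollary 2 (Sharp order of the depth).** *Any $q$ regular distributions have a common flat of codimension $k$ and depth at least $\frac12-C\sqrt{q(k+\log q)/d}$. For the distributions of Theorem 1, every flat of codimension $k+1$ has depth at most $\frac12-\frac{c_\gamma}{2}\sqrt{qk/d}$ for one of $P_1,\dots,P_{q-1}$.*

For one regular distribution, large $d$ and $d^\gamma\le k\le d/2$, the best depth that can be guaranteed is therefore $\frac12-\Theta_\gamma(\sqrt{k/d})$. The distance to $1/2$ has the order of the square root of the conjectured one.

## 6. Conclusion

Linear constraints can guarantee true fairness while keeping a constant fraction of the dimensions. In the worst case this fraction has order $\tau^2/q$, and symmetric convex constraints offer nothing more.

Our results concern the size of a relaxation and make no claim about accuracy. In particular, the subspace of Section 4 ignores the labels. Theorem 1 shows how much of a model must be discarded to certify all remaining classifiers at once, which supports methods that certify a single one, such as SearchFair. The theorem does not cover $k<(d/q)^\gamma$ or convex sets that are not symmetric.

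## References

Balcan, M.-F., Blum, A., and Srebro, N. Improved guarantees for learning via similarity functions. *COLT*, 2008.

Ball, K. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.

Belrose, N., et al. LEACE: Perfect linear concept erasure in closed form. *NeurIPS*, 2023.

Bendekgey, H. and Sudderth, E. Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*, 2021.

Bennett, J., Carbery, A., Christ, M., and Tao, T. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 2008.

Blagojević, P., Karasev, R., and Magazinov, A. A center transversal theorem for an improved Rado depth. *Discrete Comput. Geom.*, 2018.

Bukh, B., Matoušek, J., and Nivasch, G. Stabbing simplices by points and flats. *Discrete Comput. Geom.*, 2010.

Carlen, E., Lieb, E., and Loss, M. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.

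Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Donini, M., Oneto, L., Ben-David, S., Shawe-Taylor, J., and Pontil, M. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

Gordon, Y. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

Kim, K., Ohn, I., Kim, S., and Kim, Y. SLIDE: a surrogate fairness constraint to ensure fairness consistency. *Neural Networks*, 2022.

Klartag, B. On nearly radial marginals of high-dimensional probability measures. *J. Eur. Math. Soc.*, 2010.

Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NeurIPS*, 2002.

Lohaus, M., Perrot, M., and von Luxburg, U. Too relaxed to be fair. *ICML*, 2020.

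Magazinov, A. and Pór, A. An improvement on the Rado bound for the centerline depth. *Discrete Comput. Geom.*, 2018.

Olfat, M. and Aswani, A. Convex formulations for fair principal component analysis. *AAAI*, 2019.

Shkabrii, A., Beer, A., Sadikaj, Y., and Plant, C. FairSplit: Decomposing the embedding space for fair classification. arXiv:2610.39031, 2026.

Song, C., Yang, Y., Chang, X., Lu, X., and Liu, Y. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.

Subag, E. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

Tyler, D. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.

Wu, Y., Zhang, L., and Wu, X. On convexity and bounds of fairness-aware classification. *WWW*, 2019.

Yao, W., Zhou, Z., Li, Z., Han, B., and Liu, Y. Understanding fairness surrogate functions in algorithmic fairness. *TMLR*, 2024.

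Zafar, M. B., Valera, I., Gomez Rodriguez, M., and Gummadi, K. Fairness constraints: Mechanisms for fair classification. *AISTATS*, 2017.

---

# Supplementary

Section A proves a lower tail estimate, which Section B uses to prove Theorem 1. Section C proves Theorem 2 and Section D proves the corollaries.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use three standard facts about a standard Gaussian $a\times b$ matrix $\Gamma$ (Gordon, 1985; Davidson and Szarek, 2001).

- **(G1)** A $\Lambda$-Lipschitz function of $\Gamma$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\Lambda^2}$.
- **(G2)** With probability at least $1-e^{-t^2/2}$, we have $\|\Gamma\|\le\sqrt a+\sqrt b+t$. For $a\ge b$, with the same probability, the smallest singular value is at least $\sqrt a-\sqrt b-t$.
- **(G3)** For a fixed matrix $M$, we have $\mathbb E\|M\Gamma\|\le\|M\|_F+\|M\|\sqrt b$.

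## A. Balanced Matrices Are Very Rare

Let $\psi=\Phi-\frac12$. This function is odd, and $|\psi'|,|\psi''|\le1$. For an $n\times m$ matrix $Y$ with rows $y_i$, set

$$H_Y(\theta)=\sum_{i=1}^n\psi\big(\langle\theta,y_i\rangle/\sqrt m\big),\qquad\theta\in\{\pm1\}^m.$$

We call $Y$ *$c$-balanced* if $\|Y\|\le64\sqrt n$ and $\max_\theta H_Y(\theta)\le c\sqrt{mn}$.

**Proposition 1 (Lower tail).** *For every integer $r\ge1$ there are $c_0\in(0,\frac1{100}]$ and $m_0$ such that, for $m\ge m_0$ and $m\le n\le m^r$, a standard Gaussian $n\times m$ matrix is $c_0$-balanced with probability at most $e^{-c_0mn}$.*

We will construct a good $\theta$ one coordinate at a time, by the method of conditional expectations. This is similar in spirit to incremental algorithms for spin glasses (Subag, 2021). Two lemmas show that each step makes progress with overwhelming probability.

### A.1. Two Lemmas

**Lemma 1 (The slopes are spread out).** *For every $r$ there is $\kappa\in(0,1)$ such that the following holds for large $m$, for $n\le m^r$ and for $m/2\le p\le m$. Let $y_1,\dots,y_n$ be independent standard Gaussian vectors in $\mathbb R^p$, and put $a(\theta)=(\psi'(\langle\theta,y_i\rangle/\sqrt m))_{i\le n}$ for $\theta$ uniform in $\{\pm1\}^p$. With probability at least $1-e^{-\kappa mn}$,*

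$$\mathbb E_\theta\operatorname{dist}(a(\theta),W)^2\ge\kappa^2n\quad\text{for every subspace }W\subseteq\mathbb R^n\text{ with }\dim W\le n/8.\tag{1}$$

*Proof.* View $h_y(\theta)=\psi'(\langle\theta,y\rangle/\sqrt m)$ as an element of $L^2(\{\pm1\}^p)$ under the uniform law. Put $v=p/m\in[\frac12,1]$ and $\rho=\langle\theta,\theta'\rangle/p$. A Gaussian integral gives

$$\mathbb E_y[h_y(\theta)h_y(\theta')]=\frac1{2\pi\sqrt{(1+v)^2-v^2\rho^2}}=\sum_{j\ge0}b_j\rho^{2j}.$$

All $b_j$ are nonnegative, and $b_r\ge\beta$ for some $\beta\in(0,1)$ depending only on $r$.

The operator with this kernel is diagonal in the Walsh basis. Every power of $\rho$ has nonnegative Walsh coefficients, and $\rho^{2r}$ has coefficient $(2r)!/p^{2r}$ on each set of size $2r$. So at least $\binom p{2r}$ eigenvalues are at least $\beta(2r)!/p^{2r}$. For every subspace $U\subseteq L^2$ of dimension at most $n$ and for large $m$, it follows that

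$$\mathbb E_y\operatorname{dist}(h_y,U)^2\ge\left(\binom p{2r}-n\right)\frac{\beta(2r)!}{p^{2r}}\ge\frac\beta2.$$

The distance is at most $1$, so its mean is also at least $\beta/2$. It is $m^{-1/2}$-Lipschitz in $y$. By (G1), it is below $\beta/4$ with probability at most $e^{-\beta^2m/32}$.

Apply this to each $h_{y_i}$ in turn, with $U$ the span of the earlier ones. The probability that at least $n/2$ of the distances are below $\beta/4$ is at most $2^ne^{-\beta^2mn/64}\le e^{-\beta^2mn/128}$.

Otherwise, the set $I$ of the remaining indices has $|I|\ge n/2$. The Gram matrix of $(h_{y_i})_{i\in I}$ has determinant at least $(\beta/4)^{2|I|}$ and trace at most $|I|$. Put $\lambda=e^{-2}(\beta/4)^4$. If more than half of its eigenvalues were below $\lambda$, its log-determinant would be less than

$$|I|+\tfrac{|I|}2\log\lambda=2|I|\log(\beta/4),$$

a contradiction. This Gram matrix is a principal submatrix of $\mathbb E_\theta[aa^\top]$. By interlacing, the latter has at least $n/4$ eigenvalues that are at least $\lambda$. Hence the left side of (1) is at least $\lambda n/8$. Take $\kappa=\min\{\sqrt{\lambda/8},\beta^2/128\}$. □

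**Lemma 2 (Anti-concentration).** *For all $0<b\le B$ there is $c_1>0$ with the following property. Let $\xi$ be a random vector in $\mathbb R^n$ with finitely many values. Assume that $|\xi|\le B\sqrt n$, and that $\mathbb E\operatorname{dist}(\xi,W)^2\ge b^2n$ for all subspaces $W$ of dimension at most $n/16$. Then, for $\sigma$ uniform in $\{\pm1\}^n$,*

$$\mathbb P_\sigma\big(\mathbb E_\xi|\langle\xi,\sigma\rangle|\le c_1\sqrt n\big)\le e^{-c_1n}.$$

*Proof.* Consider the seminorm $Q(x)=\mathbb E_\xi|\langle\xi,x\rangle|/\sqrt n$. Say that $\xi$ is *far* from $W$ if $\operatorname{dist}(\xi,W)\ge b\sqrt n/2$. When $\dim W\le n/16$, this has probability at least $\pi_0=b^2/(2B^2)$. Define $\omega$ by $8\omega/(\pi_0b)=e^{-48}$, and let $S_0=\{Q\le\omega\}$.

We first bound the standard Gaussian measure of $S_0$. Let $J=\lceil n/16\rceil$. We choose vectors $\xi_1,\dots,\xi_J$ and sets

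$$S_j=\{x\in S_{j-1}:|\langle\xi_j,x\rangle|\le2\omega\sqrt n/\pi_0\}$$

inductively. Condition $\xi$ on being far from the span of $\xi_1,\dots,\xi_{j-1}$. For every $x\in S_{j-1}$, the conditional mean of $|\langle\xi,x\rangle|$ is at most $\omega\sqrt n/\pi_0$. Averaging over $x$ and using Markov's inequality, we find a far value $\xi_j$ for which $S_j$ has at least half the measure of $S_{j-1}$.

For a standard Gaussian $x$, the variable $\langle\xi_j,x\rangle$ has standard deviation at least $b\sqrt n/2$ given the earlier ones. So $S_J$ has measure at most $(4\omega/\pi_0b)^J$, and $S_0$ has measure at most $(8\omega/\pi_0b)^J\le e^{-3n}$.

The uniform law on $[-1,1]^n$ has density at most $e^n$ with respect to the Gaussian law. It therefore gives $S_0$ mass at most $e^{-2n}$.

Finally, choose an integer $t\ge1$ with $2^{-t}\cdot2B\le\omega/2$. Let $\sigma_1,\dots,\sigma_t$ be uniform sign vectors and let $X'$ be uniform on $[-1,1]^n$, all independent. Then

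$$X=\sum_{j\le t}2^{-j}\sigma_j+2^{-t}X'$$

is uniform on $[-1,1]^n$. Since $\mathbb EQ(X')\le B$, we have $Q(X')\le2B$ with probability at least $1/2$. If moreover $Q(\sigma_j)\le\omega/2$ for all $j$, then $X\in S_0$. Hence $\frac12\mathbb P(Q(\sigma)\le\omega/2)^t\le e^{-2n}$. Take $c_1=\min\{\omega/2,1/t\}$. □

### A.2. Proof of Proposition 1

Take $\kappa$ from Lemma 1. Set $\varrho=(\kappa/256)^2$, $\ell=\lfloor\varrho m\rfloor$ and $p=m-\ell$. Let $a$ be the vector of Lemma 1 built from the first $p$ columns of $Y$.

**The greedy choice.** For $l>p$, define the function

$$D_l(\theta_1,\dots,\theta_{l-1})=\mathbb E[\theta_lH_Y(\theta)\mid\theta_1,\dots,\theta_{l-1}],$$

where $\theta$ is uniform. Revealing $\theta_l$ changes the conditional mean of $H_Y$ by $\theta_lD_l$.

Now draw $\theta_1,\dots,\theta_p$ uniformly and set $\theta_l=\operatorname{sign}D_l$ for $l=p+1,\dots,m$, with $\operatorname{sign}0=1$. Write $\mathbb E_\theta$ for the average over this process. Since $H_Y$ is odd, its uniform mean is zero, and so

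$$\max H_Y\ge\mathbb E_\theta H_Y(\theta)=\sum_{l>p}\mathbb E_\theta|D_l|.\tag{2}$$

**Each step sees fresh signs.** Let $U$ be uniform on $[-1,1]$ and let $\epsilon_j$ be independent uniform signs. The identity $\frac12[\psi(x+y)-\psi(x-y)]=y\,\mathbb E\psi'(x+U|y|)$ gives $\sqrt m\,D_l=\sum_iy_{il}a_{il}$, where

$$a_{il}=\mathbb E_{U,\epsilon}\,\psi'\left(\frac{\sum_{j<l}\theta_jy_{ij}+U|y_{il}|+\sum_{j>l}\epsilon_j|y_{ij}|}{\sqrt m}\right).$$

Thus $\sqrt m\,D_l=\langle\xi_l,\sigma_l\rangle$, where $\xi_l=(|y_{il}|a_{il})_i$ and $\sigma_l$ is the vector of signs of column $l$.

Let $\mathcal F_l$ be generated by the first $l-1$ columns and the absolute values of all entries. By induction on $l$, the map $(\theta_1,\dots,\theta_p)\mapsto\xi_l$ is $\mathcal F_l$-measurable. The vector $\sigma_l$ is uniform and independent of $\mathcal F_l$.

Put $\mu=e^{-32}$, and take $c_1$ from Lemma 2 with $B=64$ and $b=\mu\kappa/2$. Call step $l$ *poor* if $\xi_l$ satisfies the hypotheses of that lemma and yet $\mathbb E_\theta|D_l|\le c_1\sqrt{n/m}$. This event lies in $\mathcal F_{l+1}$, and its probability given $\mathcal F_l$ is at most $e^{-c_1n}$.

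Call a column *thin* if more than $n/16$ of its entries have absolute value below $\mu$. Columns are thin independently, each with probability at most $2^n\mu^{n/16}\le e^{-n}$.

Consequently, outside an event of probability at most

$$e^{-\kappa mn}+2^\ell e^{-c_1n\ell/4}+2^\ell e^{-n\ell/4},\tag{3}$$

property (1) holds, fewer than $\ell/4$ steps are poor, and fewer than $\ell/4$ of the last $\ell$ columns are thin. Assume this, and assume that $\|Y\|\le64\sqrt n$.

**Lemma 2 applies to every column $l>p$ that is not thin.** Clearly $|\xi_l|\le64\sqrt n$. Write $a^{(l)}=(a_{il})_i$. Since $\psi'$ is $1$-Lipschitz,

$$\sqrt m\,|a_{il}-a_i|\le\Big|\sum_{p<j<l}\theta_jy_{ij}\Big|+\Big(\sum_{j\ge l}y_{ij}^2\Big)^{1/2}.$$

Hence $|a^{(l)}-a|\le2\|Y\|\sqrt{\ell/m}\le\kappa\sqrt n/2$. So $a^{(l)}$ satisfies (1) with $\kappa/2$ in place of $\kappa$.

Let $I=\{i:|y_{il}|\ge\mu\}$ and let $\dim W\le n/16$. Let $W'$ consist of the $x\in\mathbb R^n$ for which $(|y_{il}|x_i)_{i\in I}$ is the restriction to $I$ of a vector of $W$. Then $\dim W'\le n/8$ and

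$$\operatorname{dist}(\xi_l,W)\ge\mu\operatorname{dist}(a^{(l)},W').$$

This verifies the remaining hypothesis.

At least $\ell/2$ terms of (2) therefore exceed $c_1\sqrt{n/m}$. For large $m$ this gives $\max H_Y>c_1\varrho\sqrt{mn}/4$. Choose $c_0\le\min\{c_1\varrho/4,1/100\}$ small enough that (3) is at most $e^{-c_0mn}$ for all large $m$. This is possible because $n\ge m$. □

## B. Proof of Theorem 1

We replace the usual net of subspaces by a random perturbation and a change of measure, as in PAC-Bayesian arguments (Langford and Shawe-Taylor, 2002). A single fair subspace will produce more balanced matrices than Proposition 1 allows.

**Parameters.** Take $c_0$ from Proposition 1 with $r=\lceil1/\gamma\rceil+1$. From now on, "balanced" means $c_0$-balanced. Let $\eta=c_0/(16\sqrt L)$, where $L\ge1$ is so large that

$$15\eta(1+64^2)\le c_0/2\qquad\text{and}\qquad c_0L/8\ge18\log(e/\eta)+11.\tag{4}$$

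Passing to a subspace of at least half the dimension, we may assume that $k=18m$, with $d/q\le(36m)^{1/\gamma}$ and $kq\le d$. Set

$$n=\lceil Ld/(q-1)\rceil,\qquad\tau=\frac{c_0}2\sqrt{m/n}.$$

Then $Ld\le n(q-1)\le2Ld$ and $n\le4Ld/q$. For $k_\gamma$ large, we have $m_0\le m\le n\le m^r$. Moreover, $\tau$ is at least a constant, depending only on $\gamma$, times $\sqrt{qk/d}$. It suffices to find distributions with no $\tau$-sound subspace of dimension $k$.

**The distributions.** For $j<q$, let $Z_j$ be independent standard Gaussian $n\times d$ matrices with rows $z_{ji}$. Let $Z$ be the matrix obtained by stacking them. Define

$$P_j=\frac1n\sum_{i=1}^n\mathcal N\Big(z_{ji},\big(1+\eta^2|z_{ji}|^2/d\big)I_d\Big),\qquad P_q=\mathcal N(0,I_d).$$

Recall that $\mathbb E\Phi(x+tg_1)=\Phi(x/\sqrt{1+t^2})$ for a standard normal $g_1$. For a unit vector $\alpha$ and a standard Gaussian $g\in\mathbb R^d$, this gives

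$$\mathbb E_g\sum_i\psi\big(\langle z_{ji},\alpha+\eta g/\sqrt d\rangle\big)=n\Big(P_j(\langle\alpha,z\rangle>0)-\frac12\Big)\le n\,\mathrm{DDP}(\alpha).\tag{5}$$

By (G2), $\|Z\|\le4\sqrt{Ld}$ with probability at least $1-e^{-d/2}$. Let $\mathcal B$ be the set of $Z$ that satisfy this bound and admit a $\tau$-sound subspace of dimension $k$. We show that $\mathbb P(\mathcal B)\le e^{-md}$, which proves the theorem.

**A reference experiment.** Independently of $Z$, draw a $k\times d$ matrix $R$ with independent $\mathcal N(0,1/d)$ entries, and independent standard Gaussian $k\times m$ matrices $\Gamma_1,\dots,\Gamma_{q-1}$. The matrix $B_j=\Gamma_j(\Gamma_j^\top\Gamma_j)^{-1/2}$ has orthonormal columns and the same range as $\Gamma_j$.

Let $\mathcal E$ be the event that $\|RR^\top-I\|\le15\eta$ and that at least $(q-1)/4$ of the matrices $Z_jR^\top B_j$ are balanced.

Fix $R$ with $\|RR^\top-I\|\le15\eta$, and fix the $\Gamma_j$. The matrices $Z_jR^\top B_j$ are then independent. Each has independent $\mathcal N(0,S)$ rows for some $S$ with $\|S-I\|\le15\eta$. At a balanced matrix $Y$, the density of this law with respect to the standard one is

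$$\det(S)^{-n/2}\exp\Big(\tfrac12\operatorname{tr}\big((I-S^{-1})Y^\top Y\big)\Big)\le e^{15\eta(1+64^2)mn}\le e^{c_0mn/2}.$$

By Proposition 1, each matrix is balanced with probability at most $e^{-c_0mn/2}$. Therefore

$$\mathbb P(\mathcal E)\le2^{q-1}e^{-c_0mn(q-1)/8}\le2^de^{-c_0Lmd/8}.\tag{6}$$

**A tilted experiment.** Now fix $Z\in\mathcal B$. Let the rows of $A$ be an orthonormal basis of a $\tau$-sound subspace of dimension $k$. Put

$$Y_j=Z_jA^\top,\qquad M_j=(I+Y_j^\top Y_j/n)^{-1/2}.$$

The bound on $\|Z\|$ gives

$$\sum_j\|Y_j\|_F^2\le16kn(q-1),\qquad\eta\|Z_j\|/\sqrt d\le c_0/4.\tag{7}$$

In the tilted experiment we set $R=A+\eta G/\sqrt d$ and $\Gamma_j=M_j\Gamma_j'$, where $G$ and the $\Gamma_j'$ are independent standard Gaussian matrices. We claim that $\mathcal E$ now has probability at least $1/2$.

Call $j$ *light* if $\|Y_j\|_F^2\le32kn$. By (7), at least half of the indices are light. Fix a light $j$.

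*The operator norm.* At least $k/2=9m$ eigenvalues of $M_j$ are at least $1/\sqrt{65}>1/9$. Apply (G2) to $\Gamma_j'$ and to its projection on $9m$ such eigenvectors. With probability at least $1-2e^{-m/2}$, all $x\in\mathbb R^m$ satisfy

$$|M_j\Gamma_j'x|\ge\sqrt m\,|x|/9,\qquad|Y_jM_j\Gamma_j'x|\le\sqrt n\,|\Gamma_j'x|\le7\sqrt{mn}\,|x|.$$

In that case $\|Y_jB_j\|\le63\sqrt n$.

Given $B_j$, the matrix $G^\top B_j$ is standard Gaussian. By (G3) and (7), the norm of $\eta Z_jG^\top B_j/\sqrt d$ has mean at most $\frac{c_0}4(\sqrt n+\sqrt m)\le\sqrt n/200$. It thus exceeds $\sqrt n$ with probability at most $1/200$. Outside these events, $\|Z_jR^\top B_j\|\le64\sqrt n$.

*The maximum.* Fix $B_j$ and $\theta\in\{\pm1\}^m$. Then $\alpha=A^\top B_j\theta/\sqrt m$ is a unit vector of the sound subspace, and $g=G^\top B_j\theta/\sqrt m$ is standard Gaussian. We have

$$H_{Z_jR^\top B_j}(\theta)=\sum_i\psi\big(\langle z_{ji},\alpha+\eta g/\sqrt d\rangle\big).$$

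By (5), the mean of this sum is at most $\tau n=\frac{c_0}2\sqrt{mn}$. By (7), it is $\frac{c_0}4\sqrt n$-Lipschitz in $g$. By (G1) and a union bound over $\theta$, the maximum exceeds $c_0\sqrt{mn}$ with probability at most $2^me^{-2m}$.

For large $m$, each light index thus gives a balanced matrix with probability at least $0.9$. By Markov's inequality, at least half of the light indices do so with probability at least $0.8$. Finally, $\|G\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$, and then $\|RR^\top-I\|\le6\eta+9\eta^2\le15\eta$. This proves the claim.

**Comparing the experiments.** On $\mathcal E$ we have $\|R\|_F^2\le2k$. There, the tilted density of $R$ with respect to the reference law is at most

$$\eta^{-kd}e^{d\|R\|_F^2/2}\le(e/\eta)^{18md}.$$

Since $M_j\preceq I$, the corresponding density of the $\Gamma_j$ is at most

$$\prod_j\det(M_j)^{-m}\le\exp\Big(\frac m{2n}\sum_j\|Y_j\|_F^2\Big)\le e^{8mk(q-1)}\le e^{8md}.$$

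So in the reference experiment, $\mathbb P(\mathcal E\mid Z)\ge\frac12(e/\eta)^{-18md}e^{-8md}$ for every $Z\in\mathcal B$. Integrating over $Z$ and using (6) and (4), we obtain

$$\mathbb P(\mathcal B)\le\exp\Big(md\big(18\log(e/\eta)+10-c_0L/8\big)\Big)\le e^{-md}.\qquad\square$$

## C. Proof of Theorem 2

The next two lemmas are known, and we include short proofs of the forms we need. The second is a Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989). Its proof by heat flow follows Carlen et al. (2004) and Bennett et al. (2008).

**Lemma 3 (Radial isotropic position).** *If $z$ has a regular law, there is an invertible $T$ such that $u=Tz/|Tz|$ satisfies $\mathbb E[uu^\top]=I/d$.*

*Proof.* We may assume that $|z|=1$. By regularity and compactness of the sphere, there is $\zeta\in(0,1)$ with $\mathbb P(|\langle e,z\rangle|\le\zeta)\le1/(2d)$ for all unit vectors $e$.

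Let $\det T=1$ and let $e$ be a top right singular vector of $T$. Then $|Tz|\ge\|T\|\,|\langle e,z\rangle|$ and $|Tz|\ge\|T\|^{1-d}$. Hence

$$\mathbb E\log|Tz|\ge\log\zeta+\tfrac12\log\|T\|.$$

The left side therefore attains its minimum over $\{\det T=1\}$. At a minimizer, differentiating along $e^{tM}T$ gives $\mathbb E\langle u,Mu\rangle=0$ for every traceless symmetric $M$. So $\mathbb E[uu^\top]$ is a multiple of $I$, and its trace is $1$. □

In the next two statements, $\nu$ is any probability measure on the unit sphere of $\mathbb R^d$ with $\Sigma=\int uu^\top d\nu\preceq I/N$. The matrix $G$ is standard Gaussian of size $k\times d$, and $g$ is a standard Gaussian vector in $\mathbb R^k$. We write $\nu_G$ for the image of $\nu$ under $G$.

**Lemma 4 (Exponential moments).** *For every bounded measurable $h:\mathbb R^k\to\mathbb R$, we have $\mathbb E\,e^{N\nu_G(h)}\le(\mathbb E\,e^{h(g)})^N$.*

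*Proof.* Each $Gu$ is standard Gaussian. By bounded approximation in Gaussian $L^1$, we may thus assume that $h$ is smooth with bounded derivatives.

The function $w(t,x)=\log\mathbb E\,e^{h(x+\sqrt{1-t}\,g)}$ satisfies $\partial_tw+\frac12\Delta w=-\frac12|\nabla w|^2$. For a $k\times d$ matrix $A$, put $F(t,A)=\exp\big(N\int w(t,Au)\,d\nu\big)$. Since $|u|=1$,

$$\frac{(\partial_t+\frac12\Delta_A)F}{F}=-\frac N2\int|\nabla w(t,Au)|^2d\nu+\frac{N^2}2\Big\|\int\nabla w(t,Au)\,u^\top d\nu\Big\|_F^2.$$

For $\|M\|_F=1$, the Cauchy–Schwarz inequality and $\Sigma\preceq I/N$ give $\big(\int\langle\nabla w,Mu\rangle d\nu\big)^2\le\frac1N\int|\nabla w|^2d\nu$. So the right side above is nonpositive. Hence $t\mapsto\mathbb EF(t,\sqrt t\,G)$ is nonincreasing, and it remains to compare $t=1$ with $t=0$. □

**Proposition 2 (Random subspaces).** *For $\delta\in(0,1)$, with probability at least $1-\delta$, every unit vector $\theta\in\mathbb R^k$ satisfies*

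$$\Big|\nu_G(\langle\theta,\cdot\rangle>0)-\frac12\Big|\le C\sqrt{\frac{k+\log(1/\delta)}N}.$$

*Proof.* Below, $C$ denotes absolute constants. Put $k'=k+\log(1/\delta)$ and $\varepsilon=k'/N$. We may assume that $\varepsilon\le1/2$.

Let $|h|\le1$ and $\mathbb Eh(g)^2\le v$. For $|\lambda|\le1/2$ we have $\mathbb E\,e^{\lambda(h(g)-\mathbb Eh(g))}\le e^{\lambda^2v}$. Lemma 4 and Markov's inequality then give

$$\mathbb P\Big(|\nu_G(h)-\mathbb Eh(g)|>2\sqrt{vt/N}+4t/N\Big)\le2e^{-t}.\tag{8}$$

Let $h_\theta$ be the indicator of $\{\langle\theta,\cdot\rangle>0\}$. Its Gaussian mean is $1/2$, and $\mathbb E(h_\theta(g)-h_{\theta'}(g))^2\le|\theta-\theta'|/2$.

Set $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$, take a $2^{-j}$-net of the unit sphere with at most $e^{2(j+1)k}$ points, and let $\theta_j$ be a net point nearest to $\theta$. We apply (8) with $t=10(j+1)k'$ to the following functions:

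- at level $j=0$, all $h_{\theta_0}$;
- at level $j\ge1$, all $h_{\theta_j}-h_{\theta_{j-1}}$, with $v=2^{1-j}$;
- at level $j=J$, also the indicators of the slabs $\{|\langle\theta_J,\cdot\rangle|\le\sqrt\varepsilon\}$, with $v=\sqrt\varepsilon$.

The total failure probability is at most $4\sum_{j\ge0}e^{-6(j+1)k'}\le\delta/2$. Outside this event, every $\theta$ satisfies

$$\Big|\nu_G(h_{\theta_J})-\frac12\Big|\le C\sum_{j=0}^J\Big(\sqrt{2^{-j}(j+1)\varepsilon}+(j+1)\varepsilon\Big)\le C\sqrt\varepsilon,$$

and every slab has $\nu_G$-mass at most $C\sqrt\varepsilon$.

It remains to pass from $\theta_J$ to $\theta$. Since $\operatorname{tr}\Sigma=1$, (G3) and (G1) give $\|\Sigma^{1/2}G^\top\|\le3$, except with probability $e^{-N/2}\le\delta/2$. By Chebyshev's inequality and $|\theta-\theta_J|\le\varepsilon$,

$$\nu_G\big(|\langle\theta-\theta_J,\cdot\rangle|>\sqrt\varepsilon\big)\le9\varepsilon.$$

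The functions $h_\theta$ and $h_{\theta_J}$ agree outside the union of this set and the slab of $\theta_J$. The proposition follows. □

*Proof of Theorem 2.* Apply Lemma 3 to $\frac1q\sum_jP_j$. The law of $u$ under each $P_j$ then has second moment matrix at most $(q/d)I$. Apply Proposition 2 to each of these laws with $N=d/q$ and $\delta=1/(2q)$, and take a union bound. For $\alpha=(GT)^\top\theta$, the numbers $\langle\alpha,z\rangle$ and $\langle\theta,Gu\rangle$ have the same sign. Finally, $GT$ has rank $k$ almost surely. □

## D. Proofs of the Corollaries

*Proof of Corollary 1.* Let $C\ge1$ be the constant of Theorem 2, and take $k=\lfloor\tau^2d/(8C^2q)\rfloor$. For $C_\gamma$ large, $k\ge\max\{1,\log q\}$. Theorem 2 then gives a subspace of dimension $k$ on which the DDP is at most $2C\sqrt{2qk/d}\le\tau$.

For the upper bound, take $k=\lceil c_\gamma^{-2}\tau^2d/q\rceil$. For $C_\gamma$ large, the assumptions place $k$ in the range of Theorem 1. For the distributions of that theorem, no subspace of dimension $k$ is $\tau$-sound. Hence $k^*\le k-1$. □

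*Proof of Corollary 2.* Let $V$ be given by Theorem 2. Every closed halfspace that contains $V^\perp$ contains $\{\langle\alpha,z\rangle>0\}$ for some nonzero $\alpha\in V$. This proves the first statement.

For the second, the affine functions that vanish on a flat of codimension $k+1$ form a space of dimension $k+1$. Those that also vanish at the origin form a space of linear functions of dimension at least $k$. By Theorem 1, it contains an $\alpha$ with $\mathrm{DDP}(\alpha)>c_\gamma\sqrt{qk/d}$. The acceptance rate under $P_q$ is $1/2$, so the rate under some $P_j$ with $j<q$ differs from $1/2$ by at least $\mathrm{DDP}(\alpha)/2$. Both halfspaces $\{\pm\langle\alpha,z\rangle\ge0\}$ contain the flat, and one of them has the required small mass. □
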